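# When Can Distance Concentration Be Removed Without Changing the Neighbours: Matching Bounds for Gaussian Data and Implications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Durrant and Kabán showed that Euclidean distances in a noisy linear latent variable model concentrate unless the relevant features make up a fixed proportion of all $m$ features. They suggested transforming the data so as to maximise the spread of the distances. We ask how much spread can be gained if every point must keep its ranking of all the others. For $n$ Gaussian points with any covariance, and any fixed $0<p<\infty$, we determine up to constant factors the largest relative separation that typical queries can have, with high probability, in such a representation in $\ell_p$. The representation may be non-linear, data-dependent and of any dimension. The answer is an explicit function of $n$, $p$ and the covariance spectrum. With a fixed number of Gaussian factors and spherical Gaussian noise, the amount of relevant features needed as $m,n\to\infty$ has order $\min\{m,\sqrt m\,n^{1/\max(p,2)}\}$. Thus the linear requirement cannot be avoided in large samples. In smaller samples it can, and exponents above 2 relax it further, whereas Manhattan and fractional distances do not.

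*Key words:* distance concentration, ordinal embedding, latent variable models.

## 1 Introduction

Beyer et al. [5] proved that the nearest and farthest neighbours of a query become almost equally distant when the relative variance of the distances tends to zero. Durrant and Kabán [9] took up the converse, and examined linear latent variable models. They found that, in the presence of noise, the systematic part of the data must grow linearly with the dimension $m$ for Euclidean distances to remain spread out. As this often fails in practice, they proposed the relative variance as an objective for transforming the data.

A transformation can increase the spread of the distances simply by changing who is near to whom. There may be good reason to keep the neighbours, though. Vandaele et al. [16] showed that a comparison of two noisy distances is reliable once the signal in the squared distances is much larger than $\sqrt m$. Between $\sqrt m$ and $m$ the neighbour rankings are therefore informative while the distances concentrate. Can such data be represented so that the rankings stay and the concentration goes?

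Earlier work does not settle this. The study of fractional distances [1,15] keeps the coordinates and lets the rankings change. Work on ordinal embedding keeps the rankings, but mainly concerns recovery in a fixed dimension [2], or the number of dimensions needed [6,8]. The closest results we know of are two. Lingoes [13] studied adding a constant to the squared distances, which preserves their order. Bilu and Linial [6] used a spectral test matrix to bound the gap between short and long distances in Euclidean realisations of a regular graph. Their bound is useful when the graph has a small second eigenvalue, which one cannot expect of a proximity graph that follows a latent geometry.

We build on both ideas to answer the question for Gaussian data with arbitrary covariance. We construct a representation in $\ell_p$ that preserves all rankings, and prove the converse: with high probability, no other one separates the neighbours of typical queries better by more than a constant factor. We then apply these results to latent variable models, where they give a threshold between those of [16] and [9] that depends on the sample size and on $p$.

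## 2 Distance concentration under fixed rankings

Let $\boldsymbol x_1,\dots,\boldsymbol x_n$ be independent draws from a Gaussian distribution on $\mathbb R^m$. Let its covariance have eigenvalues $\lambda_1\ge\dots\ge\lambda_m\ge0$, with $\lambda_1>0$, and put $\lambda_l=0$ for $l>m$. After a rigid motion, $x_{il}=\sqrt{\lambda_l}\,g_{il}$ with independent standard normal $g_{il}$. We write $|\cdot|$ for the Euclidean norm and $D_{ij}=|\boldsymbol x_i-\boldsymbol x_j|^2$. Almost surely there are no ties.

Fix $0<p<\infty$. A *representation* consists of points $\boldsymbol z_1,\dots,\boldsymbol z_n\in\mathbb R^N$, for any $N$, with distances $d_{ij}=\|\boldsymbol z_i-\boldsymbol z_j\|_p$. It is *faithful* if
$$D_{ij}<D_{ik}\ \Longrightarrow\ d_{ij}<d_{ik}\qquad\text{for all distinct }i,j,k.$$
We measure the *relative separation* at query $i$ by
$$\mathrm{sep}_i=\operatorname*{avg}_{j,k}\left(1-\frac{\min(d_{ij},d_{ik})}{\max(d_{ij},d_{ik})}\right),$$
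where the average is over distinct $j,k\neq i$. In the notation of [9], this is the mean of $1-DMIN/DMAX$ over subsamples of size two. Finally, let
$$h=\left\lceil n^{2/\max(p,2)}\right\rceil,\qquad K=\sum_{l\le h}\lambda_l+\sqrt h\Big(\sum_{l>h}\lambda_l^2\Big)^{1/2},\qquad \varepsilon=\frac{|\lambda|}{K}.\tag{1}$$
The quantity $K$ is Holmstedt's expression for an interpolation norm between $\ell_1$ and $\ell_2$ [10]. Note that $1\le1/\varepsilon\le2\sqrt h\le2\sqrt n$.

Throughout, $\eta\in(0,1)$ is arbitrary and $n\ge n_0(p,\eta)$. The letter $C$ denotes positive constants that depend only on $p$ and $\eta$. There is no restriction on $m$ or on the spectrum.

**Theorem 1.** *With probability at least $1-\eta$, some faithful representation has $\mathrm{sep}_i\ge\varepsilon/C$ for at least $(1-\eta)n$ queries.*

**Theorem 2 (Converse of Theorem 1).** *With probability at least $1-\eta$, every faithful representation has $\mathrm{sep}_i\le C\varepsilon$ for at least $(1-\eta)n$ queries.*

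For comparison, the relative variance of the original squared distances is $RV_m=2|\lambda|^2/(\sum_l\lambda_l)^2$. So the best faithful representation replaces the trace by $K$ in the formula for $\sqrt{RV_m}$.

We begin with a reduction. Let $\mathcal C_p$ be the set of arrays $(d_{ij}^p)_{i\ne j}$ of all representations. Scaling and concatenating coordinates shows that it is a convex cone. It contains $(u_i+u_j)_{i\neq j}$ whenever all $u_i\ge0$, and hence all non-negative constants. It is generated by a compact set of normalised one-dimensional configurations, so it is closed, and allowing points in $L_p$ adds nothing [3].

Euclidean space embeds isometrically in every $L_p$, by means of Gaussian variables. By Schoenberg's theorems [14], a Euclidean metric raised to a power in $(0,1]$ is Euclidean, and so is $\|\boldsymbol z-\boldsymbol z'\|_p^{p/2}$ for $p\le2$. Since $1-x^{p/2}$ and $1-x$ are comparable on $[0,1]$, both theorems for $p<2$ follow from the case $p=2$. Also, $\mathcal C_2\subset\mathcal C_p$ for $p\ge2$. In the proofs we therefore assume $p\ge2$.

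### 2.1 How much can be subtracted from the distances?

We shall take $d_{ij}^p=D_{ij}-c$ for a constant $c$. For $p>2$ this needs the following lemma. As in Fréchet's embedding, each point gets a coordinate that records its neighbours. The unwanted contributions of that coordinate are then cancelled exactly, which is where $p>2$ is used.

**Lemma 1.** *Let $p>2$, and let $E$ be a symmetric array with $\frac1n\sum_{j\ne i}|E_{ij}|^{2p}\le\mu^{2p}$ for every $i$. Then $(C_p\,\mu\, n^{1/p}+E_{ij})_{i\ne j}\in\mathcal C_p$, where $C_p$ depends only on $p$.*

*Proof.* First let $H$ be the adjacency matrix of a graph with maximum degree $\Delta\ge1$. Fix a sign $\sigma$, and put $a=\Delta^{1/p}$ and $\theta=(a+\sigma)^p-a^p-1$. Then $\sigma\theta\ge a^{p-1}$.

For each vertex $k$, take a coordinate equal to $-a$ at $k$, to $\sigma$ on the neighbours of $k$, and to zero elsewhere. Its contribution to $d_{ij}^p$ is
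$$H_{ki}+H_{kj}-2H_{ki}H_{kj}+\mathbf 1_{k\in\{i,j\}}(a^p+\theta H_{ij}).$$
A coordinate with independent random signs on the neighbours of $k$, and zeros elsewhere, contributes on average
$$H_{ki}+H_{kj}+(2^{p-1}-2)H_{ki}H_{kj}.$$
Add this with weight $w=2/(2^{p-1}-2)$, so that the products cancel. Sum over $k$, and add $u_i+u_j$ with $u_i=(1+w)(\Delta-\deg i)$. The result is $(4+2w)\Delta+2\theta H_{ij}$. Dividing by $2|\theta|$ and adding a non-negative constant gives
$$(2+w)\Delta^{1/p}+\sigma H\in\mathcal C_p.\tag{2}$$

Now write $E=\int_0^\infty(\mathbf 1_{E>u}-\mathbf 1_{E<-u})\,du$. Each graph in the integrand has $\Delta^{1/p}\le n^{1/p}\min(1,\mu^2/u^2)$, and (2) holds trivially for empty graphs. Integrating (2) proves the lemma. ∎

We also use the following bound [11]. For $a_l\ge0$ and independent standard normal $g_l$,
$$P\Big[\Big|\sum_la_l(g_l^2-1)\Big|>2|a|\sqrt u+2u\max_la_l\Big]\le2e^{-u}.\tag{3}$$

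*Proof of Theorem 1.* Put
$$\Gamma_{ij}=\sum_{l>h}\lambda_lg_{il}g_{jl},\qquad \tau=\sum_{l>h}\lambda_l,\qquad v^2=h\lambda_{h+1}^2+\sum_{l>h}\lambda_l^2,$$
so that $\sqrt h\,v\le K$. We claim that, with probability tending to one as $n\to\infty$, uniformly in the spectrum,
$$(\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}-2\tau+CK)_{i\ne j}\in\mathcal C_p.\tag{4}$$

If $p=2$, then $h=n$. Apply (3) with $u=4n$ to the quadratic form of $\Gamma$ on a $1/4$-net of the unit sphere with at most $9^n$ points. This gives $\|\Gamma-\tau I\|_{2\to2}\le4K$. Hence $\Gamma-(\tau-4K)I$ is a Gram matrix, which proves (4).

If $p>2$, apply (3) with $u=h$. Except with probability $4ne^{-h}$, every $i$ satisfies
$$|\Gamma_{ii}-\tau|\le2K\qquad\text{and}\qquad\sum_{l>h}\lambda_l^2g_{il}^2\le3v^2.$$
Given such a $\boldsymbol g_i$, the $\Gamma_{ij}$ with $j\neq i$ are i.i.d. centred normal variables of variance at most $3v^2$. A fourth moment bound for the average gives $\frac1n\sum_{j\ne i}|\Gamma_{ij}|^{2p}\le Cv^{2p}$, except with probability $O(n^{-2})$. After a union bound over $i$, Lemma 1 yields $CK-2\Gamma\in\mathcal C_p$. Adding $u_i+u_j$ with $u_i=\Gamma_{ii}-\tau+2K$ proves (4).

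Add to (4) the squared distances in the first $h$ coordinates, which lie in $\mathcal C_2\subset\mathcal C_p$. We obtain a representation with $d_{ij}^p=D_{ij}-c$, where $c=2\tau-CK$. It is faithful.

It remains to bound its separation. We have $\mathrm E[(D_{ij}-c)^2]\le CK^2$. With probability at least $1-\eta^2/4$, the same bound holds conditionally on $\boldsymbol g_i$, with a larger $C$. Fix such a $\boldsymbol g_i$. Then $Z=D_{ij}-D_{ik}$ is a Gaussian polynomial of degree two with $\mathrm E[Z^2]\ge4|\lambda|^2$, and hypercontractivity gives $\mathrm E[Z^4]\le81\,\mathrm E[Z^2]^2$. By the Paley–Zygmund inequality, $|Z|\ge|\lambda|$ with probability at least $1/144$. So, with probability at least $1/288$,
$$|D_{ij}-D_{ik}|\ge|\lambda|\qquad\text{and}\qquad\max(D_{ij},D_{ik})-c\le CK.$$
Such a pair has $1-\min(d_{ij},d_{ik})/\max(d_{ij},d_{ik})\ge\varepsilon/C$. The proportion of such pairs has conditional variance $O(1/n)$. It is therefore at least $1/300$, except with total probability $\eta^2/2$. Markov's inequality for the number of exceptional queries completes the proof. ∎

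### 2.2 Can any other representation do better?

For the converse we use a test matrix $W$, in the spirit of [6]. Its norm will be small, so it cannot correlate strongly with any array in $\mathcal C_p$. Yet a typical row of $-W$ will correlate with every increasing function of the distances from that query. Together these facts limit how much such a function can vary.

Let $b_l=1$ for $l\le h$, and $b_l=\sqrt h\,\lambda_l/v$ for $l>h$ (zero if $v=0$). The sum $\sum_lb_l\lambda_l$ is at least $\sum_{l\le h}\lambda_l$. It is also at least $\sqrt h\,v$, because $\sum_{l\le h}\lambda_l\ge h\lambda_{h+1}\ge h^{3/2}\lambda_{h+1}^2/v$ when $v>0$. Hence
$$0\le b_l\le1,\qquad|b|^2\le2h,\qquad\sum_lb_l\lambda_l\ge K/2.\tag{5}$$
Define $W_{ij}=\sum_lb_lg_{il}g_{jl}$ for $i\neq j$, and $W_{ii}=0$. The next two lemmas are proved in the Appendix.

**Lemma 2.** $\mathrm E\|W\|_{p\to p}\le Cn$.

**Lemma 3.** *If a real $n\times n$ matrix $V$ and its transpose have $\ell_p\to\ell_p$ norm at most $\omega$, then every representation satisfies*
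$$\Big|\sum_{i,j}V_{ij}d_{ij}^p\Big|\le C\omega n\Big(\frac1n\sum_i\|\boldsymbol z_i\|_p^{2p}\Big)^{1/2}.$$

The correlation property is as follows.

**Lemma 4.** *Fix $i$. With probability at least $1-\eta$, the following holds for all $0\le r\le n-1$. If $J$ indexes the $r$ farthest neighbours of $\boldsymbol x_i$, and $\beta=r/(n-1)$, then*
$$-\frac1{n-1}\sum_{j\in J}W_{ij}\ \ge\ \frac{\min(\beta,1-\beta)}{C\varepsilon}-C\beta^{1/8}.$$

*Proof.* Condition on $\boldsymbol g_i=\boldsymbol\gamma$. With probability at least $1-\eta/2$,
$$\kappa:=\sum_lb_l\lambda_l\gamma_l^2\ge\frac KC,\qquad\Lambda^2:=\sum_l\lambda_l^2(1+\gamma_l^2)\le C|\lambda|^2,\qquad\sum_lb_l^2\gamma_l^2\le Cn.\tag{6}$$
The last two bounds follow from Markov's inequality. The first follows from $P[\kappa\le1/\theta]\le e\,\mathrm E[e^{-\theta\kappa}]\le e(1+\theta K)^{-1/2}$. The pairs $(D_{ij},-W_{ij})$ are now independent copies of
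$$D=\sum_l\lambda_l(g_l-\gamma_l)^2,\qquad\xi=-\sum_lb_l\gamma_lg_l.$$
Let $F$ be the distribution function of $D$, which is continuous.

*An exact identity.* Let $g$ be standard normal and let $Y\sim\chi_2^2$ be independent of it. For real $a$ and bounded measurable $\psi$,
$$\mathrm E\big[-ag\,\psi((g-a)^2)\big]=a^2\,\mathrm E\big[\psi((g-a)^2+Y)-\psi((g-a)^2)\big].$$
Indeed, for $\psi(x)=e^{-\theta x}$ both sides equal $-\frac{2\theta a^2}{1+2\theta}\mathrm E[e^{-\theta(g-a)^2}]$, and Laplace transforms determine finite signed measures. Applying this in each coordinate, and using $P[Y\ge1]=e^{-1/2}$, we get
$$\mathrm E[\xi\mathbf 1_{D>t}]=\sum_lb_l\gamma_l^2\,P[t-\lambda_lY<D\le t]\ \ge\ e^{-1/2}\sum_lb_l\gamma_l^2\big(F(t)-F(t-\lambda_l)\big).\tag{7}$$

*Increments of $F$.* Bobkov and Houdré [7] proved that, under the product measure $\nu$ with marginal density $e^{-|x|}/2$, every Borel set $A$ has Euclidean boundary measure at least $\min(\nu(A),1-\nu(A))/(2\sqrt6)$. Let $T$ be the increasing map that sends this marginal to the standard normal law. Its derivative is the Mills ratio at $|T|$, so $T'\le\min(\sqrt{\pi/2},1/|T|)$. Thus $(T-\gamma_l)^2$ is $(2+3|\gamma_l|)$-Lipschitz, and $D$ is a $4\Lambda$-Lipschitz function of a vector with law $\nu$. It follows that $F'\ge\min(F,1-F)/(20\Lambda)$ almost everywhere.

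Put $\rho=\min(F(t),1-F(t))$. Either $F(t)-F(t-\lambda_l)\ge\rho/2$, or $\min(F,1-F)\ge\rho/2$ throughout $[t-\lambda_l,t]$. Since $\lambda_l\le\Lambda$, in both cases $F(t)-F(t-\lambda_l)\ge\lambda_l\rho/(40\Lambda)$. In terms of the uniform variable $U=1-F(D)$, (6) and (7) now give
$$\mathrm E[\xi\mathbf 1_{U\le u}]\ge\frac{\min(u,1-u)}{C\varepsilon},\qquad0\le u\le1.\tag{8}$$

*Passing to the sample.* For a variable $\zeta$, let $Z_\zeta(u)$ be the sample mean of $\zeta\mathbf 1_{U\le u}$ minus its expectation. Symmetrisation, followed by Doob's maximal inequality along the sample ordered by $U$, gives
$$\mathrm E\sup_{u'\le u}|Z_\zeta(u')|\le\frac{4\,\mathrm E[\zeta^2\mathbf 1_{U\le u}]^{1/2}}{\sqrt{n-1}}\le\frac{4\,\mathrm E[\zeta^4]^{1/4}u^{1/4}}{\sqrt{n-1}}.$$
Both $\zeta=\xi$ and the constant $\zeta=1/\varepsilon$ have $\mathrm E[\zeta^4]^{1/4}\le C\sqrt n$. Summing over dyadic $u$ shows that $\mathrm E\sup_uu^{-1/8}|Z_\zeta(u)|\le C$ for both.

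Let $U_{(r)}$ be the $r$-th smallest sample value of $U$. Chernoff's bound gives $P[U_{(r)}>Br/(n-1)]\le e^{-Br/8}$ for $B\ge2$. So, with conditional probability at least $1-\eta/2$, we have $|Z_\zeta(u)|\le Cu^{1/8}$ for all $u$ and both $\zeta$, and $U_{(r)}\le Cr/(n-1)$ for all $r$. Taking $u=U_{(r)}$ in (8), and noting that $Z_{1/\varepsilon}(u)=(\beta-u)/\varepsilon$, proves the lemma. ∎

A representation might still escape these bounds by sending a few points very far away. The rankings rule this out.

**Lemma 5.** *There is $\beta_0=\beta_0(\eta)>0$ such that the following holds with probability at least $1-\eta$. In every faithful representation, if the closed ball of radius $R$ about a point $\boldsymbol z_o$ omits at most $\beta_0n$ points, then $\frac1n\sum_jd_{oj}^a\le C_aR^a$ for all $a>0$, where $C_a$ depends only on $a$.*

*Proof.* Let $Q(\boldsymbol g)=\sum_l\lambda_lg_l^2$, and let $\bar\Phi$ be the standard normal tail function. For $n^{-3/4}\le\beta<1/8$, choose $q$ and $t>0$ with $P[Q>q]=\bar\Phi(t)=4\beta$. Consider three events.

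1. For every $i$, more than $\beta n$ indices $k\ne i$ have $Q(\boldsymbol g_k)>q$ and $\langle\boldsymbol x_i,\boldsymbol x_k\rangle\le0$.
2. For every $j$, more than $\beta n$ indices $i\ne j$ have $2\langle\boldsymbol x_i,\boldsymbol x_j\rangle\ge t|\nabla Q(\boldsymbol g_j)|$.
3. At most $\beta^{3/2}n$ indices $j$ have $Q(\boldsymbol g_j)-t|\nabla Q(\boldsymbol g_j)|>q$.

In the first event each index succeeds with conditional probability at least $2\beta$, by symmetry. In the second the probability is at least $4\beta$, because $2\langle\boldsymbol x_i,\boldsymbol x_j\rangle=\langle\boldsymbol g_i,\nabla Q(\boldsymbol g_j)\rangle$. By Chernoff's bound, each of these events fails with probability at most $n\exp(-n^{1/4}/C)$.

By convexity of $Q$, a point counted in the third event is at distance more than $t$ from $\{Q\le q\}$, a set of Gaussian measure $1-\bar\Phi(t)$. By the Gaussian isoperimetric inequality [12], this has probability at most $\bar\Phi(2t)$. Log-concavity gives $\bar\Phi(2t)\le2\bar\Phi(t)^2=32\beta^2$. So the third event fails with probability at most $32\sqrt\beta$.

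Suppose all three events hold, and a ball of radius $R$ about $\boldsymbol z_o$ omits at most $\beta n$ points. Let $j$ be an index not counted in the third event. The second event supplies $i\ne j$ in the ball with $D_{ij}\le|\boldsymbol x_i|^2+q$. The first supplies $k\neq i$ in the ball with $D_{ik}>|\boldsymbol x_i|^2+q$. Faithfulness gives $d_{ij}<d_{ik}\le2R$, so $d_{oj}\le3R$. Thus the ball of radius $3R$ omits at most $\beta^{3/2}n$ points.

Set $\beta_{r+1}=\beta_r^{3/2}$, and apply this to the $O(\log\log n)$ distinct values of $\max(\beta_r,n^{-3/4})$. For $\beta_0<1/8$ small enough and $n$ large, the total failure probability is below $\eta$. A step with $\beta=n^{-3/4}$ leaves fewer than one point outside, and hence none. So the ball of radius $3^rR$ omits at most $\beta_rn$ points for every $r$. The lemma follows, since $\sum_r3^{a(r+1)}8^{-(3/2)^r}<\infty$. ∎

*Proof of Theorem 2.* Apply Lemma 5 with $\eta/3$, Lemma 4 with $\eta^2/6$, Lemma 2, and Markov's inequality. With probability at least $1-\eta$, the conclusion of Lemma 5 holds, $\|W\|_{p\to p}\le Cn$, and the conclusion of Lemma 4 holds on a set $I$ of at least $(1-\eta/2)n$ queries.

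Take any faithful representation, scaled so that the average of $d_{ij}^p$ over $i\neq j$ is 1. Some $o$ has $\frac1n\sum_jd_{oj}^p\le1$, so the ball of radius $\beta_0^{-1/p}$ about $\boldsymbol z_o$ omits at most $\beta_0n$ points. Move $\boldsymbol z_o$ to the origin. By Lemma 5,
$$\operatorname*{avg}_j\|\boldsymbol z_j\|_p^{16p}\le C,\qquad\operatorname*{avg}_{i\neq j}d_{ij}^{16p}\le C.\tag{9}$$

Let $\pi_i(u)$ be the proportion of $j\neq i$ with $d_{ij}^p>u$. Let $M_i$ be a median of the values $d_{ij}^p$, $j\ne i$, and put
$$S_i=\operatorname*{avg}_{j\ne i}|d_{ij}^p-M_i|=\int_0^\infty\min(\pi_i(u),1-\pi_i(u))\,du.$$
By faithfulness, each set $\{j:d_{ij}^p>u\}$ is of the kind treated in Lemma 4. Integrating over $u$ and summing over $i\in I$ gives
$$\frac1{C\varepsilon}\sum_{i\in I}S_i\le-\frac1{n-1}\sum_{i\in I}\sum_jW_{ij}d_{ij}^p+C\int_0^\infty\sum_i\pi_i(u)^{1/8}\,du.$$
The first term on the right is at most $Cn$, by (9) and Lemma 3 applied to $W$ with the rows outside $I$ set to zero. The second is also at most $Cn$, because (9) and Jensen's inequality give $\frac1n\sum_i\pi_i(u)^{1/8}\le\min(1,Cu^{-2})$. Consequently
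$$S_i\le C\varepsilon\quad\text{for at least }(1-\eta)n\text{ queries}.\tag{10}$$

For such a query, the ball about $\boldsymbol z_i$ of radius $(M_i+S_i/\beta_0)^{1/p}$ omits at most $\beta_0n$ points. Lemma 5, the triangle inequality and our scaling then give $1\le C(M_i+\varepsilon)$. We may assume that $\varepsilon$ is below a small constant, since $\mathrm{sep}_i\le1$ always. Then $M_i\ge1/C$. Finally, for $0\le x<y$ and $M>0$,
$$1-(x/y)^{1/p}\le1-x/y\le2\big(|x-M|+|y-M|\big)/M,$$
as one sees by treating $y\ge M/2$ and $y<M/2$ separately. Hence $\mathrm{sep}_i\le4S_i/M_i\le C\varepsilon$. ∎

### 2.3 What if the relative variance is maximised?

We can now evaluate the objective proposed in [9], under the constraint that the rankings are kept. Let $RV^*$ be the supremum, over faithful representations, of the variance of $d_{ij}^p$ over pairs $i\ne j$ divided by its squared mean.

**Corollary 1.** *Fix $0<p<\infty$ and let $n\to\infty$, with the dimension and the Gaussian distribution depending arbitrarily on $n$. Then $RV^*\to0$ in probability if and only if $\varepsilon\to0$.*

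*Proof.* By Chebyshev's inequality, a vanishing relative variance forces $\operatorname{avg}_i\mathrm{sep}_i\to0$. So Theorem 1 gives the 'only if' part.

Suppose $\varepsilon\to0$. As $\mathcal C_p\subset\mathcal C_2$ for $p<2$, we may assume $p\geq2$. Scale as before, and use (9) with a given $\eta$ and (10) with a much smaller $\eta'$. By the Cauchy–Schwarz inequality on the exceptional queries, with probability at least $1-\eta-\eta'$ all faithful representations satisfy
$$\operatorname*{avg}_iS_i\le C(p,\eta')\,\varepsilon+C(p,\eta)\sqrt{\eta'}.$$
Since $|M_i-M_j|\le|d_{ij}^p-M_i|+|d_{ij}^p-M_j|$, some $o$ has $\operatorname{avg}_{i\ne j}|d_{ij}^p-M_o|\le3\operatorname{avg}_iS_i$. So the mean absolute deviation of $d_{ij}^p$ is uniformly small. Together with (9), this makes the variance uniformly small. ∎

## 3 Examples: Linear latent variable models

### 3.1 Finite latent dimensions

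Consider the model of [9] with Gaussian factors and noise:
$$\boldsymbol x=A\boldsymbol y+\boldsymbol\delta,\qquad\boldsymbol y\sim N(0,I_L),\quad\boldsymbol\delta\sim N(0,I_m),$$
where $\boldsymbol y$ and $\boldsymbol\delta$ are independent and $L$ is fixed. Let $s$ be the sum of the squared entries of $A$. If the non-zero entries are bounded above and below in absolute value, $s$ has the order of the number of relevant features.

**Corollary 2.** *In this model, with $p$ fixed and $m,n\to\infty$,*
$$\varepsilon=\Theta\left(\frac{s+\sqrt m}{s+s^*}\right),\qquad\text{where}\quad s^*=\min\left\{m,\ \sqrt m\;n^{1/\max(p,2)}\right\}.$$
*In particular, $RV^*\to0$ in probability if and only if $s=o(s^*)$.*

*Proof.* At most $L$ eigenvalues exceed 1, their total excess is $s$, and the other eigenvalues equal 1. So $|\lambda|=\Theta(s+\sqrt m)$. For $h\ge L$,
$$K=s+\min(h,m)+\sqrt{h\max(m-h,0)}=\Theta(s+s^*).$$
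As $\sqrt m=o(s^*)$, Corollary 1 gives the last statement. ∎

For example, suppose $n$ is about $\sqrt m$. The original distances need of order $m$ relevant features. The best faithful Euclidean, Manhattan or fractional representation needs $m^{3/4}$, and the best one in $\ell_4$ needs $m^{5/8}$.

The range $\sqrt m\ll s\ll s^*$ answers the question of the Introduction in the negative. There a typical comparison agrees with the latent geometry [16], and yet the rankings force concentration in every $\ell_p$ representation that preserves them. Once $s$ reaches the order of $s^*$, the answer is positive.

### 3.2 Growing latent dimensions

Formula (1) needs no bound on $L$. For a noiseless model with $L$ orthogonal Gaussian factors of equal strength, it gives $\varepsilon=\Theta(\min(L,h)^{-1/2})$. For a spectrum $\lambda_l=l^{-\alpha}$, $l\le m$, with fixed $1/2<\alpha<1$, it gives $\varepsilon=\Theta(\min(m,h)^{\alpha-1})$. In both cases the best separation stops decreasing with the dimension once the dimension exceeds $h$.

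For any spectrum, if $n\ge m^{\max(p,2)/2}$ then $K$ equals the trace and $\varepsilon=\sqrt{RV_m/2}$. For such samples, the relative variance criterion of [5,9] governs all faithful representations at once.

### 3.3 Discrete factors

Theorem 2 does not extend to all distributions with a given covariance. Take $L=1$, with $y$ a fair random sign, and suppose $\log n\le m$. By (3), with probability tending to one, all squared distances within a class are $2m+O(\sqrt{m\log n})$. Those between classes are $2m+4s+O(\sqrt{(m+s)\log n})$.

If $s$ is a large enough multiple of $\sqrt{m\log n}$, the former are all smaller than the latter. Then $\mathbf 1_{y_i\ne y_j}+cD_{ij}$, with $c>0$ small, gives the squared distances of a faithful Euclidean representation whose separation is near $1/2$. Clustered data can therefore be spread out with far fewer relevant features than data with a Gaussian factor.

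## 4 Conclusions

For Gaussian data we have determined, up to constants, the best separation that typical queries can have in $\ell_p$ when all neighbour rankings are kept. Two consequences stand out.

- For databases, Gaussian workloads with small $\varepsilon$ remain concentrated after any preprocessing into $\ell_p$ that preserves the rankings of the stored points, including non-linear and learned transformations.
- For data analysis, a method that produces well spread $\ell_p$ distances below the threshold of Corollary 2 must have changed some rankings, as denoising does. At or above the threshold, a faithful representation suffices.

The results concern exact preservation of rankings within the sample. We have not determined the best trade-off when some comparisons may change, nor the exact rate at which $RV^*$ vanishes.

## Appendix: Derivation details

Here $p\ge2$ and $p'=p/(p-1)\le2$.

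*Proof of Lemma 2.* Let $G=(g_{il})$ and $B=\mathrm{diag}(b_1,\dots,b_m)$, and let $G'$ be an independent copy of $G$. The matrices $X=(G+G')/\sqrt2$ and $Y=(G-G')/\sqrt2$ are independent standard Gaussian matrices, and
$$GBG^T-G'BG'^T=XBY^T+YBX^T.$$
Deleting the diagonal of a matrix at most doubles its $\ell_p\to\ell_p$ norm. So Jensen's inequality gives
$$\mathrm E\|W\|_{p\to p}\le2\,\mathrm E\|GBG^T-(\operatorname{tr}B)I\|_{p\to p}\le4\,\mathrm E\|XBY^T\|_{p\to p}.$$

For a bounded symmetric set $S$, let $r(S)$ be its Euclidean radius and $w(S)=\mathrm E\sup_{\boldsymbol s\in S}\langle\boldsymbol g,\boldsymbol s\rangle$. Chevet's inequality [4,12] states that
$$\mathrm E\sup_{\boldsymbol t\in T,\,\boldsymbol s\in S}\boldsymbol t^TX\boldsymbol s\le C\big(w(T)r(S)+w(S)r(T)\big).$$
Condition on $Y$. Let $T$ be the unit ball of $\ell_{p'}^n$, and let $S$ be the image of the unit ball of $\ell_p^n$ under $BY^T$. Then $r(T)=1$ and $w(T)\le Cn^{1/p}$. A second use of Chevet's inequality gives
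$$\mathrm E\,r(S)\le n^{1/2-1/p}\,\mathrm E\|YB\|_{2\to2}\le Cn^{1/2-1/p}(\sqrt n+|b|).$$
Each coordinate of $YB\boldsymbol g$ has second moment $|b|^2$, so
$$\mathrm E\,w(S)=\mathrm E\|YB\boldsymbol g\|_{p'}\le n^{1-1/p}|b|.$$
By (5), $|b|\le2n^{1/p}\le2\sqrt n$, so both terms in Chevet's inequality have expectation at most $Cn$. ∎

*Proof of Lemma 3.* For real $s,t$, write
$$|s-t|^p=|s|^p+|t|^p+k(s,t).$$
Summed over coordinates, the first two terms contribute $\sum_{i,j}V_{ij}(\|\boldsymbol z_i\|_p^p+\|\boldsymbol z_j\|_p^p)$. By Hölder's inequality, its absolute value is at most $2\omega n^{1/p}(\sum_i\|\boldsymbol z_i\|_p^{pp'})^{1/p'}$. This is within the required bound because $p'\le2$. It remains to show, for real $s_1,\dots,s_n$, that
$$\Big|\sum_{i,j}V_{ij}k(s_i,s_j)\Big|\le C\omega\sum_i|s_i|^p,\tag{11}$$
since this can then be summed over coordinates.

Call a kernel *elementary* if it equals $\phi(s)\psi(t)$ or $\psi(s)\phi(t)$, for complex functions with $|\phi(s)|\le|s|$ and $|\psi(s)|\le|s|^{p-1}$. Hölder's inequality gives (11), with $C=4$, for every elementary kernel. This settles $p=2$, where $k(s,t)=-2st$.

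For $p>2$, it suffices to treat
$$R(s,t)=k(s,t)+p\,st\,(|s|^{p-2}+|t|^{p-2}),$$
which differs from $k$ by multiples of two elementary kernels. It vanishes when $st=0$. Otherwise, by homogeneity,
$$R(s,t)=\big(|s||t|^{p-1}+|s|^{p-1}|t|\big)\,f_\pm(\log|s|-\log|t|),$$
where $\pm$ is the sign of $st$ and
$$f_\pm(\log x)=\frac{|1\mp x|^p-1-x^p\pm p(x+x^{p-1})}{x+x^{p-1}}.$$
The functions $f_\pm$ are even and continuously differentiable. Expanding at $x=0$ shows that $f_\pm(u)$ and $f_\pm'(u)$ are $O(e^{-\min(1,p-2)|u|})$. Both are therefore square integrable, so the Fourier transform of $f_\pm$ is integrable.

By Fourier inversion, $f_\pm(\log|s|-\log|t|)$ is an integral of the products $|s|^{\mathrm i\theta}|t|^{-\mathrm i\theta}$ against a finite complex measure in $\theta$. After splitting according to the signs of $s$ and $t$, this expresses $R$ as an integral of elementary kernels, with total weight depending only on $p$. This proves (11). ∎
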